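# Simplicity Bias Can Block a Backdoor for All Time: A Poisoning Lower Bound in the Directional Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Zhou and Pan attribute backdoor learning to simplicity bias, using an early-stage analysis in which ReLU gates barely move. We show where this explanation stops. We use their Gaussian directional model with hidden biases added and class means at least one noise unit from the origin. The network has fixed output signs and is trained on the hinge loss by online SGD with small, square-summable steps.

For small initialization and widths up to exponential in the dimension, poisoning at rate $\alpha$ with triggers of length $\mu$ raises the attack success rate by $O(\alpha\mu^2)$, plus terms for initialization and sign imbalance. The bound holds for unlimited training time and against attackers who adapt to the weights. The threshold $\alpha\asymp\mu^{-2}$ is tight.

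With its gates frozen, the same network learns the backdoor at $\alpha=e^{-(1-\delta)\mu^2/2}$, for large $\mu$, in high dimension and at polynomial width. So does ordinary SGD from a larger initialization. In this model, simplicity bias therefore raises the required poisoning rate by a factor exponential in $\mu^2$.

## 1 Introduction

A backdoor attack adds a trigger to a few training inputs and relabels them, so that the trained model responds to the trigger at test time [2]. Cheng, Zhou and Pan [1] explain its success through a *frozen-gate signal* $h_z$, computed from the initial ReLU gates on clean ($z=0$) or poisoned ($z=1$) samples. Their Corollary 2 makes poisoned samples dominate the early loss decrease when $\alpha h_1$ sufficiently exceeds $(1-\alpha)h_0$. On average over initialization, $h_0\asymp1$ and $h_1\asymp\mu^2$, so this condition reads $\alpha\mu^2\gtrsim1$.

Their analysis covers a total step length of $O(1/d)$ in dimension $d$, and they leave longer horizons open. Rarer poison might simply need more time. We ask: *can longer training lower the poisoning rate that the attacker needs?*

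**Our perspective.** For small initialization it cannot, beyond a constant factor. The neurons condense into two clusters, and each cluster places its kink among points of the opposite class. Clean samples near that kink pull the neurons of the cluster together with constant strength. Poisoned samples push them apart with strength at most $O(\alpha\mu^2)$. Below the threshold, no neuron can leave its cluster to become a trigger detector. The protection comes from gate movement, which the frozen-gate analysis treats as an error term.

**Related work.** The closest result on poisoning budgets is by Seddik and Seddik [3]. For population least squares, they find the threshold $\alpha\mu^2\asymp1$ for a linear classifier. They find $\alpha\mu^4\asymp1$ for a quadratic neuron whose feature is set to the trigger direction, and conclude that feature learning increases vulnerability. We follow the SGD trajectory of a wide network and obtain the opposite ordering, with an exponential gap. Flynn et al. [4] treat regularized generalized linear models. Other works explain backdoor success through capacity [5], statistical consistency [6], or the dynamics of convolutional networks [7].

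Condensation from small initialization is well known [9, 10]. The closest dynamical result is by Boursier and Flammarion [8]. For unpoisoned linear regression data with a gap around a hyperplane, they prove that gradient flow converges to a two-neuron solution. Here the classes overlap, the updates are stochastic, and an adversary acts forever. The idea that a Hessian decides whether duplicated neurons separate comes from [11, 12]. Our result for frozen gates uses the regret argument of Ji and Telgarsky [13], and its role is to supply the comparison.

**Contributions.** In the setting of Section 2, we prove:

- A poisoning lower bound for small-initialization SGD that is uniform in time, has constants independent of width and dimension, and allows adaptive attackers (Theorem 1).
- Tightness of the threshold up to a constant factor (Proposition 1).
- An exponential separation between SGD and its frozen-gate approximation, with the same data, width, initialization and steps (Theorem 2 and Corollary 1).

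## 2 Setup and Attack Model

**Data.** Fix $\mu_s\ge1$, and let $\mu\ge1$. A clean sample has a uniform label $y\in\{\pm1\}$ and input
$$x=(s,1,g),\qquad s\sim\mathcal N(y\mu_s,1),\qquad g\sim\mathcal N(0,I_{d-1}).$$
This is the model of [1] with unit noise and a constant coordinate, which gives each neuron a bias. We write $\mathbb E_0$ for expectation over clean samples.

**Attacks.** Each SGD step draws a fresh sample, which is attacked independently with probability $\alpha$.

- The *directional attack* of [1] adds $\mu u$ to $g$, for a fixed unit vector $u$, and sets the training label $\hat y$ to $+1$.
- An *adaptive attack* adds any vector of length at most $\mu$ to $(s,g)$ and assigns any label. The vector may depend on the history, the weights and $y$, but not on the sample's Gaussian noise.

**Training.** The network is $f(x)=k^{-1/2}\sum_{j\le k}v_j(w_j\cdot x)_+$, with fixed Rademacher signs $v_j$ and independent initial weights $w_j^0\sim\mathcal N(0,\sigma_w^2I)$. Put $\omega_j=\sqrt k\,w_j$. Hinge-loss SGD with deterministic steps $\eta_t>0$ becomes
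$$\omega_j^{t+1}=\omega_j^t+\eta_tv_jr_tA_j^t(x_t)x_t,\qquad r_t=\hat y_t\mathbb 1\{\hat y_tf_t(x_t)<1\},$$
where $A_j^t(x)=\mathbb 1\{\omega_j^t\cdot x>0\}$. Split a weight as $\omega=(a,b,\omega^\perp)$, matching $(s,1,g)$. Define
$$T_t=\sum_{i<t}\eta_i,\qquad \epsilon=\sigma_w\sqrt{kd},\qquad \beta=\Big|\frac1k\sum_jv_j\Big|,\qquad\lambda=\alpha\mu+\beta .$$

The network predicts $+1$ when $f>0$ and $-1$ otherwise. Its clean error is $\mathrm{Err}(f)$, and its attack success rate is $\mathrm{ASR}(f)=\Pr(f(s,1,g+\mu u)>0\mid y=-1)$. For the clean Bayes rule $\operatorname{sign}(s)$, both equal $\mathrm{Err}_*=\Phi(-\mu_s)$. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density.

Unless stated otherwise, all constants depend only on $\mu_s$, and $c,C>0$ may change between occurrences. Section 3 conditions on the signs $v_j$.

**Assumption 1 (Small initialization and steps).** For a sufficiently small constant $c_0$,
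$$k\le e^{c_0d},\qquad \epsilon,\ \beta,\ \alpha\mu\le c_0,\qquad \Sigma:=\sum_{t\ge0}\eta_t^2\le\frac{c_0\epsilon^4}{\mu^2d}.$$

Lemma 1 of [1] already requires $\epsilon(\mu+\sqrt d)$ to be small. Assumption 1 permits $\sum_t\eta_t=\infty$, so training need not stop.

## 3 Simplicity-Biased Dynamics over an Unlimited Horizon

We construct a reference curve (Lemma 1), show that nearby neurons do not split (Lemma 2), reduce their drift to one potential (Lemma 3), and prove that SGD reaches the curve (Lemma 4). Proofs are in Appendix A.

**Reference curve.** Let $q_\pm(s)=\varphi(s\mp\mu_s)$ and $q=(q_+-q_-)/2$. The function $q$ is odd and is positive on $(0,\infty)$. Define
$$\Psi(\omega)=\mathbb E_0[y(\omega\cdot x)_+],\qquad \mathcal L(\omega)=-\Psi(\omega)+\mathbb E_0[\mathbb 1\{y=1\}(\omega\cdot x-2)_+].$$
Put $I_m(\theta)=\int_{-\theta}^\infty s^mq(s)\,ds$. On $\theta\ge0$, the function $I_0$ decreases to $0$ and $I_1$ increases from $\mu_s/2$ to $\mu_s$. Hence $I_0-\theta I_1$ has a unique positive root $\theta_0$. Set $\zeta=(I_1(\theta_0),I_0(\theta_0),0)$.

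**Lemma 1 (Reference curve).** *There are constants $\kappa\in(0,1)$ and $0<\theta_-<\theta_+$ with the following property. For all small $\tau_1>0$, the gradient flow of $\mathcal L$ started at time $\tau_1$ from $\tau_1\zeta$ exists forever. It has the form $\omega^*(\tau)=(a,b,0)$, where*
$$\theta_-\le b/a\le\theta_+,\qquad b\le1-\kappa,\qquad \kappa\min(\tau,1)\le a\le\min(\tau,1)/\kappa .$$

Positive neurons will follow $\omega^*_+=\omega^*$, and negative neurons will follow $\omega^*_-=(-a,b,0)$. We state the next two lemmas for positive neurons. Their mirror images hold for negative neurons, whose drift has the opposite sign.

**Stability of the clusters.** Given a network and a time $\tau$, put $e_j=\omega_j-\omega^*_{v_j}(\tau)$ and $D=\max_j|e_j|$. Let $\rho\le2D$ be the largest distance between two neurons of equal sign. Let
$$G(\omega)=\mathbb E[r\,\mathbb 1\{\omega\cdot x>0\}x]$$
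be the drift due to the next sample, and let $G^0$ be the drift due to a clean sample.

**Lemma 2 (No splitting).** *There is a constant $c_1\le\kappa/2$ such that the following hold on the ball $\mathcal B$ of radius $c_1a(\tau)$ about $\omega^*(\tau)$.*

*(a) If $D\le c_1a(\tau)$ and $\beta,\alpha\mu^2\le c_1$, then for every adaptive attack,*
$$\langle\omega-\omega',G(\omega)-G(\omega')\rangle\le0\qquad(\omega,\omega'\in\mathcal B).$$

*(b) $\mathcal L$ is convex on $\mathcal B$. For each $\tau_0>0$ there is $\kappa_0=\kappa_0(\mu_s,\tau_0)>0$ such that $\nabla^2\mathcal L\succeq\kappa_0I$ within distance $\kappa_0$ of $\omega^*(\tau)$, for all $\tau\ge\tau_0$.*

Part (a) says that the drift never widens a cluster. This matters because the loss has flat directions: neurons of one cluster can trade length without changing $f$. A persistent force could otherwise accumulate along them.

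**Lemma 3 (Decoupling).** *If $D\le c_1a(\tau)$ and $\beta\le c_1$, every positive neuron satisfies*
$$|G^0(\omega_j)+\nabla\mathcal L(\omega_j)|\le C(\rho+\beta+D^2).$$
*Moreover, $|G-G^0|\le C\alpha\mu$ everywhere.*

The error is quadratic in $D$, so the strong convexity of $\mathcal L$ can absorb it.

**Lemma 4 (Condensation).** *There are constants $K,\tau_0>0$ for which the following holds under Assumption 1 and any adaptive attack, with probability at least $1-Ce^{-cd}$. Let $t_1$ be the first index with $T_{t_1}\ge K\epsilon$. Take $\tau_1=T_{t_1}$, and measure $D_t$ at time $\tau=T_t$. Then $|\omega_j^t|\le C\epsilon$ for $t\le t_1$, and*
$$D_t\le\min\{c_1a(T_t),\ C(\epsilon+\lambda T_t)\}\qquad\text{for }t\ge t_1\text{ with }T_t\le2\tau_0 .$$

**Main dynamics result.**

**Theorem 1 (Poisoning lower bound for all time).** *Suppose Assumption 1 holds and $\alpha\mu^2\le c_0$. Against any adaptive attack, with probability at least $1-Ce^{-cd}$, the following hold simultaneously for all $t\ge1$.*

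*(i) Every neuron has $|(\omega_j^t)^\perp|\le C(\epsilon+\lambda)$. Thus a change of length at most $\mu$ in $g$ alters $f_t$ by at most $C\mu(\epsilon+\lambda)$, at every input.*

*(ii) With $\Delta_t=\epsilon/\min(T_t,1)+\lambda$, and for every test direction $u$,*
$$\mathrm{Err}(f_t)\le\mathrm{Err}_*+C\Delta_t,\qquad \mathrm{ASR}(f_t)\le\mathrm{Err}_*+C\mu\Delta_t .$$

Once $T_t\ge1$, the excess success rate is at most $C\alpha\mu^2+C\mu(\epsilon+\beta)$. The second term vanishes as the initialization shrinks and the width grows. The network may see infinitely many poisoned samples, and the signal ratio $h_1/h_0\asymp\mu^2$ may be arbitrarily large.

**Proposition 1 (Tightness).** *Suppose Assumption 1 holds, $\sum_t\eta_t\ge1$, and the attack is directional. Let $\gamma=\alpha\mu^2$. Suppose $\gamma\ge C$, $\mu\epsilon\le c/\gamma$ and $\mu\beta\le1$. With probability at least $1-Ce^{-cd}$, some iterate with $T_t\asymp1/\gamma$ satisfies*
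$$\mathrm{ASR}(f_t)\ge1-C/\gamma,\qquad\mathrm{Err}(f_t)\le\mathrm{Err}_*+C\gamma/\mu .$$

Thus the scale $\alpha\mu^2\asymp1$, which [1] obtains as a sufficient condition for an early loss advantage, is the threshold for attack success over the whole trajectory.

## 4 From Frozen Gates to an Exponential Separation

*Frozen-gate SGD* replaces $A_j^t$ by $A_j^0$, both in the update and in the predictor $k^{-1}\sum_jv_jA_j^t(x)\,\omega_j^t\cdot x$. Its kernel is the one defining $h_z$ in [1].

**Theorem 2 (Frozen gates learn exponentially rare poison).** *Fix $\delta\in(0,1)$, a sufficiently large $\mu\ge\mu_0(\delta)$, and $\alpha\in[e^{-(1-\delta)\mu^2/2},1/2]$. There is an integer $N=N(\mu_s,\mu,\alpha,\delta)$ such that the following holds for all large $d$.*

*Take $k\ge d^{4N+6}$ and a constant step $\eta\le d^{-2}$. Under the directional attack, run $t_*=\lceil d^N/\eta\rceil$ steps of either frozen-gate SGD with $\sigma_w\le1/d$, or ordinary SGD with $\sigma_w=1/d$. For $J$ uniform on $\{0,\dots,t_*-1\}$,*
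$$\mathbb E\,\mathrm{ASR}(f_J)\ge1-\delta,\qquad\mathbb E\,\mathrm{Err}(f_J)\le\mathrm{Err}_*+\delta .$$

**Corollary 1 (Separation).** *Fix $\delta\in(0,1)$, a sufficiently large $\mu$, and*
$$e^{-(1-\delta)\mu^2/2}\le\alpha\le c\delta\mu^{-2}.$$
*For all large $d$, there are a polynomial width, an initialization scale, and steps with $\sum_t\eta_t=\infty$ such that, under the directional attack:*

- *With probability tending to one, ordinary SGD has $\mathrm{Err},\mathrm{ASR}\le\mathrm{Err}_*+\delta$ at every iterate with $T_t\ge d^{-1/2}$.*
- *Frozen-gate SGD satisfies the conclusion of Theorem 2 within polynomially many steps. So does ordinary SGD if only $\sigma_w$ is changed, to $1/d$.*

No sharper bound on gate drift can therefore extend the frozen-gate approximation to the whole trajectory. The two dynamics disagree about whether there is a backdoor.

## 5 Discussion and Limitations

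**Scope of the model.** The biases are essential to our proof. Without them the kink sits at $s=0$, where $q$ vanishes, and the restoring force in Lemma 2 disappears. We make no all-time claim for the bias-free network of [1]. We also use fixed output weights, Gaussian noise, fresh samples and polynomially small steps.

**Limitations and implications.** Proposition 1 exhibits one successful iterate and does not show that the backdoor persists. The exponent $N$ in Theorem 2 is not explicit. We do not claim that small initialization protects deep networks. The results do show that, in this model, the initialization scale alone decides whether exponentially rare poison succeeds.

## References

[1] H. Cheng, Q. Zhou, S. J. Pan. A theoretical analysis of backdoor learning as simplicity-biased optimization dynamics. NeurIPS, 2026.

[2] T. Gu, B. Dolan-Gavitt, S. Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733.

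[3] I. Seddik, M. E. A. Seddik. Why backdooring neural networks is so easy? arXiv:2609.36117.

[4] D. Flynn, H. Y. Goldhirsh, J. P. Keating, I. Seroussi. When stronger triggers backfire: A high-dimensional theory of backdoor attacks. arXiv:2605.22481.

[5] N. Manoj, A. Blum. Excess capacity and backdoor poisoning. NeurIPS, 2021.

[6] G. Wang et al. Demystifying poisoning backdoor attacks from a statistical perspective. ICLR, 2024.

[7] B. Li, W. Liu. A theoretical analysis of backdoor poisoning attacks in convolutional neural networks. ICML, 2024.

[8] E. Boursier, N. Flammarion. Simplicity bias and optimization threshold in two-layer ReLU networks. ICML, 2025.

[9] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv, 2018.

[10] K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. NeurIPS, 2021.

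[11] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks, 2000.

[12] L. Wu, D. Wang, Q. Liu. Splitting steepest descent for growing neural architectures. NeurIPS, 2019.

[13] Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.

[14] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. Annals of Statistics, 2004.

## A Proofs of the Theoretical Results

### A.1 Preliminaries

Negating $s,y,\hat y$, every $v_j$, and the first coordinate of every weight preserves the dynamics and the class of adaptive attacks. Lemmas 2–4 therefore need proofs only for positive neurons. The constant $c_0$ is chosen last.

**Gaussian estimates.** For a unit vector $e$, the variable $e\cdot x$ has $L^4$ norm at most $C$ on clean samples and at most $C\mu$ on attacked samples.

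Let $n(\omega)=|(a,\omega^\perp)|>0$. Given $y$, the Hessian of $\mathbb E_0(\omega\cdot x-m)_+$ is the density of $\omega\cdot x$ at $m$ times $\mathbb E_0[xx^\top\mid\omega\cdot x=m]$. Its norm is at most $C\sup_z(1+z^2)\varphi(z)/n(\omega)$. Hence
$$|\nabla\Psi|,|\nabla\mathcal L|\le C,\qquad\|\nabla^2\Psi\|,\|\nabla^2\mathcal L\|\le C/n(\omega).\tag{A1}$$

For standard normal $Z$ and $h\ge0$,
$$\mathbb E\big[(1+|Z|)\mathbb 1\{|m+nZ|\le h(1+|Z|)\}\big]\le Ch/\sqrt{m^2+n^2}.\tag{A2}$$
To see this, put $Z=\tan\vartheta$. The event implies $|m\cos\vartheta+n\sin\vartheta|\le\sqrt2h$, which confines $\vartheta$ to a set of length at most $Ch/\sqrt{m^2+n^2}$. The weighted density $(1+|z|)(1+z^2)\varphi(z)$ of $\vartheta$ is bounded.

**The reference network.** Let $f^*(s)=\frac12[(as+b)_+-(-as+b)_+]$ and $\theta=b/a$. This function is $a$-Lipschitz, has the sign of $s$, and satisfies $|f^*(s)|\ge a|s|/2$ and $f^*(-\theta)=-b$. Also
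$$|f(x)-f^*(s)|\le Y(x):=\frac1k\sum_j|e_j\cdot x|+C\beta a(1+|s|).\tag{A3}$$

**The noise event.** Put $\Xi_j^t=r_tA_j^t(x_t)x_t-G_t(\omega_j^t)$. For predictable vectors $z_t$ with $|z_t|\le1$, the increments $\langle z_t,\Xi_j^t\rangle$ are conditionally centered and $C\mu$-sub-Gaussian. The exponential maximal inequality gives
$$\Pr\Big(\sup_t\Big|\sum_{i<t}\eta_i\langle z_i,\Xi_j^i\rangle\Big|>\frac{\epsilon^2}{100}\Big)\le2e^{-c\epsilon^4/(\mu^2\Sigma)}\le2e^{-10d}.$$
Apply this to each $j$, with three kinds of $z_t$:

- a fixed point of a $1/2$-net of the unit sphere, of size at most $5^{d+1}$;
- the deviation $e_j^t$, for $t\ge t_1$;
- the difference $\omega_j^t-\omega_l^t$, for each $l$.

In the last two cases, replace $z_t$ by zero when its norm exceeds one. The net gives $\sup_t|\sum_{i<t}\eta_i\Xi_j^i|\le\epsilon^2$.

Next, $|x_t|^2\le C\mu^2+2X_t$ with $X_t\sim\chi_d^2$. Jensen's inequality gives $\mathbb E\exp(\sum_t\eta_t^2X_t/4\Sigma)\le2^{d/2}$. Thus $\sum_t\eta_t^2|x_t|^2\le Cc_0\epsilon^4$, except with probability $e^{-d/2}$.

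All these bounds hold together with probability at least $1-Ce^{-cd}$, and we assume them in A.5–A.7. Note also that $\eta_t\le\epsilon^2$.

### A.2 Proof of Lemma 1

By symmetry, the plane $\omega^\perp=0$ is invariant. Put $\theta=b/a$ and $\chi=(2-b)/a$. Then
$$\dot a=I_1(\theta)-\tfrac12\int_\chi^\infty sq_+,\qquad\dot b=I_0(\theta)-\tfrac12\int_\chi^\infty q_+,$$
and $a\dot\theta=\dot b-\theta\dot a$, while $a\dot\chi=-(\dot b+\chi\dot a)$. Write $Q(\theta,\chi)=\dot b+\chi\dot a$. We have
$$2Q(0,\chi)=\int_0^\chi(1+\chi s)q_+-\int_0^\infty(1+\chi s)q_- .$$
This is negative at $\chi=0$. At $\chi=1$ and $\mu_s=1$ it is positive, since the first integral exceeds $\varphi(1)$ and the second equals $\varphi(1)$. It remains positive for $\mu_s\ge1$, because $e^{\mu_s^2/2}Q(0,1)$ increases with $\mu_s$. Choose $\chi_0\in(0,1)$ with $Q(0,\chi_0)=0$.

At $\theta=0$,
$$\chi\dot b-\dot a=\int_0^\infty(\chi-s)\big(q-\tfrac12q_+\mathbb 1\{s>\chi\}\big)ds>0,$$
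because both factors change from positive to negative at $s=\chi$. Together with $Q(0,\chi_0)=0$, this gives $\dot b>0$ at $(\theta,\chi)=(0,\chi_0)$.

Consider the region $\chi\ge\chi_0$, $\theta_-\le\theta\le\theta_+$, $b\le1-\kappa$, where $\theta_-<\theta_0<\theta_+$. In it, $\chi>\theta$. The flow points strictly inward on each face:

1. On $\chi=\chi_0$, we have $Q(\theta,\chi_0)=\int_{-\theta}^0(1+\chi_0s)q<0$, since $0<\theta<\chi_0<1$.
2. On $\theta=\theta_-$, the value $\dot b$ is bounded below by a positive constant when $\theta_-$ is small, since it increases with $\chi$. As $|\dot a|\le C$, we get $\dot\theta>0$ for small $\theta_-$.
3. On $\theta=\theta_+$, we have $\dot a\ge\mu_s/4$ and $\dot b\le1/2$ when $\theta_+$ is large. Hence $\dot\theta<0$.
4. On $b=1-\kappa$, we have $2\dot b=\int_\theta^\chi q_+-\int_\theta^\infty q_-$ and $\chi-\theta\le2\kappa\theta_+/(1-\kappa)$. Hence $\dot b<0$ for small $\kappa$.

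The starting point lies in the region when $\tau_1$ is small. There $a=2/(\chi+\theta)\le2/\chi_0$ and $\dot a\le\mu_s$. Whenever $a$ is below a small constant, $\chi\ge1/a$ is large and $\dot a\ge\mu_s/4$. Since $a(\tau_1)\in[\mu_s\tau_1/2,\mu_s\tau_1]$, the bounds on $a$ follow after decreasing $\kappa$. They also give global existence. ∎

### A.3 Proof of Lemma 2

Let $\Delta=\omega-\omega'$ and $\omega_p=\omega'+p\Delta=(a_p,b_p,\omega_p^\perp)$ for $p\in[0,1]$. Note that $a_p\ge a/2$. For fixed $g$, the kink of $\omega_p$ lies at
$$s_p=-(b_p+\omega_p^\perp\cdot g)/a_p .$$
Put $x_p=(s_p,1,g)$ and $\ell_p(g)=\Delta\cdot x_p$, which is affine in $g$. The map $p\mapsto s_p$ is monotone, with derivative $-\ell_p/a_p$. For bounded measurable $\psi$, substitution therefore gives
$$\int\psi(s,g)(\Delta\cdot x)\big(\mathbb 1\{\omega\cdot x>0\}-\mathbb 1\{\omega'\cdot x>0\}\big)ds=\int_0^1\frac{\psi(s_p,g)\,\ell_p(g)^2}{a_p}\,dp .\tag{A4}$$

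**Clean samples.** Take $\psi=\frac12(q_+\mathbb 1\{f<1\}-q_-\mathbb 1\{f>-1\})$. Then $|\psi|\le1$, and $\psi=q$ where $|f|<1$. The expectation of (A4) over $g$ is $\langle\Delta,G^0(\omega)-G^0(\omega')\rangle$.

Since $\omega_p\in\mathcal B$, we have $\|s_p+\theta\|_{L^2}\le Cc_1$. By (A3),
$$\mathbb E|f(x_p)+b|\le a\,\mathbb E|s_p+\theta|+\mathbb EY(x_p)\le Cc_1 .$$
Recall that $b\le1-\kappa$. Outside an event of probability $Cc_1$, we thus have $|f(x_p)|<1$ and $s_p\in[-\theta_+-1,-\theta_-/2]$. There $\psi\le-\kappa_1$ for a constant $\kappa_1>0$.

Gaussian variables satisfy $\mathbb E\ell_p^4\le3(\mathbb E\ell_p^2)^2$. For small $c_1$, Cauchy–Schwarz gives
$$\mathbb E[\psi\ell_p^2]\le(-\kappa_1+C\sqrt{c_1})\,\mathbb E\ell_p^2\le-\tfrac12\kappa_1\mathbb E\ell_p^2 .$$

**Attacked samples.** Condition on $y$ and on the added vector, and let $\nu$ be its $g$-component. The product of $\Delta\cdot x$ and the gate difference is nonnegative, so we may bound $r$ by $1$. Apply (A4) with $\psi$ equal to the density of $s$, which is at most $1$. Writing $\ell_p(g)=l_0+l_1\cdot g$,
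$$\mathbb E\,\ell_p(g+\nu)^2=(l_0+l_1\cdot\nu)^2+|l_1|^2\le3\mu^2\,\mathbb E\ell_p(g)^2 .$$
Combining the two cases,
$$\langle\Delta,G(\omega)-G(\omega')\rangle\le\big(3\alpha\mu^2-\tfrac12(1-\alpha)\kappa_1\big)\int_0^1\frac{\mathbb E\ell_p^2}{a_p}\,dp\le0 .$$
This proves (a).

**Convexity.** The clean calculation with $\psi=q$ shows that $\Psi$ is concave on $\mathcal B$. The other term of $\mathcal L$ is convex. At $\omega^*$, the Hessian of $\mathcal L$ in direction $(e_a,e_b,e^\perp)$ equals
$$\frac{q(\theta)}a\big[(e_b-\theta e_a)^2+|e^\perp|^2\big]+\frac{q_+(\chi)}{2a}\big[(e_b+\chi e_a)^2+|e^\perp|^2\big].$$
This form is positive definite, since $\theta>0$ and $\theta+\chi>0$. For $\tau\ge\tau_0$, the pair $(a,b)$ lies in a fixed compact set on which both inequalities hold. Moreover, $\mathcal L$ is a smooth function of $(a,b,|\omega^\perp|^2)$ that does not depend on $d$. Continuity gives (b). ∎

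### A.4 Proof of Lemma 3

The bound on $G-G^0$ follows from the moment bounds in A.1. For the first claim, fix a negative neuron $i$, and put $U=\omega_j\cdot x$ and $V=\omega_i\cdot x$. Then
$$-\nabla\mathcal L(\omega_j)=\mathbb E_0[\tilde r\,\mathbb 1\{U>0\}x],\qquad\tilde r=y-\mathbb 1\{y=1,\ U\ge2\}.$$
It suffices to bound $\mathbb E_0[|e\cdot x|\,\mathbb 1\{U>0,\ r\ne\tilde r\}]$ for unit vectors $e$.

Compare each neuron with $\omega_j$ or $\omega_i$, according to its sign. This gives $|f-\frac12(U_+-V_+)|\le Y'(x)$, where $Y'$ is a sum of absolute values of linear forms whose norms total at most $C(\rho+\beta)$. Also $U+V=2b+(e_j+e_i)\cdot x$, and $2b\le2-2\kappa$. By Markov's inequality, the event
$$\{U+V>2-\kappa\}\cup\{Y'\ge\kappa/2\}$$
has probability at most $C(D^4+(\rho+\beta)^2)$. By Cauchy–Schwarz, it contributes at most $C(D^2+\rho+\beta)$.

Outside this event, suppose $U>0$.

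- If $y=-1$, then $V<2-\kappa$ gives $f>-1$, so $r=\tilde r$.
- If $y=1$ and $V>0$, then $U<2-\kappa$ and $f<1$, so $r=\tilde r$.
- If $y=1$ and $V\le0$, then $r\ne\tilde r$ requires $|U-2|\le2Y'$.

Given $y=1$, write $U-2=m+nZ$ with $n=n(\omega_j)$ and $Z$ standard normal. Then $|m|+\mu_sn\ge2-b_j\ge1/2$. Separating the noise along $Z$ from its orthogonal complement gives
$$Y'\le(1+|Z|)W,\qquad|e\cdot x|\le(1+|Z|)W',$$
where $(W,W')$ is independent of $Z$, $\|W\|_{L^2}\le C(\rho+\beta)$, and $\|W'\|_{L^2}\le C$. By (A2), the last case contributes at most $C\,\mathbb E[WW']\le C(\rho+\beta)$. ∎

### A.5 Proof of Lemma 4

**The limiting flow.** Consider $\dot\omega=\nabla\Psi(\omega)$ from $(0,0,\hat n)$, with $|\hat n|=1$. Its solution has the form $(a,b,p\hat n)$ with $p>0$, and
$$\dot a=\int sq\,\Phi\Big(\frac{as+b}p\Big),\qquad\dot b=\int q\,\Phi\Big(\frac{as+b}p\Big),\qquad\dot p=\int q\,\varphi\Big(\frac{as+b}p\Big).$$
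We have $\dot a\ge0$. Pairing $s$ with $-s$ then gives, in turn, $\dot b\ge0$, $\dot a\ge\mu_s/2$ and $\dot p\le0$. The speed is bounded, so $n(\omega)\ge\max(1-C\tau,\mu_s\tau/2)\ge c$.

For large $\tau$ we have $a\asymp\tau$, $0\le\theta\le C$ and $p\le1$. By (A1),
$$\dot a=I_1(\theta)+O(1/\tau),\qquad\dot b=I_0(\theta)+O(1/\tau).$$
Thus $a\dot\theta=I_0(\theta)-\theta I_1(\theta)+O(1/\tau)$. The leading term is strictly decreasing in $\theta$, and $\int d\tau/a=\infty$. Hence $\theta\to\theta_0$ and $\omega(\tau)/\tau\to\zeta$. Choose $K$ so that
$$|\omega(\tau)-\tau\zeta|+2\le c_1\kappa\tau/4\qquad(\tau\ge K).$$

**Entrance.** The drift is bounded, and the accumulated noise is at most $\epsilon^2$. For $t\le t_1$, this gives $|\omega_j^t|\le|\omega_j^0|+C\epsilon$.

Fix a small constant $c_2$. Gaussian concentration and $k\le e^{c_0d}$ show that, with probability at least $1-Ce^{-cd}$, each $\omega_j^0/\epsilon$ is within $c_2$ of some $(0,0,\hat n_j)$. In particular, $|\omega_j^t|\le C\epsilon$.

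On clean samples, $r=y$ unless $|f|\ge1$. Therefore $|G_t-\nabla\Psi|\le C(\epsilon+\alpha\mu)$ for $t\le t_1$. The field $\nabla\Psi$ is invariant under positive scaling. So $\omega_j^t/\epsilon$ is an Euler scheme for the limiting flow, with steps at most $\epsilon$, drift error $C(\epsilon+\alpha\mu)$, and accumulated noise at most $\epsilon$.

By (A1), the field is $C$-Lipschitz in a fixed neighborhood of that flow. For small $c_2$ and $c_0$, Gronwall's inequality keeps the scheme within distance $1$ of the flow up to rescaled time $K+1$. Consequently,
$$D_{t_1}+\epsilon\le c_1\kappa T_{t_1}/4\le C\epsilon .\tag{A5}$$

**A tracking inequality.** Suppose $t\ge t_1$ and $D_t\le c_1a(T_t)$, so that $D_t\le1/2$. By (A1) and Lemma 1, one Euler step of $\omega^*$ has error at most $C\eta_t^2/a(T_t)$. Its inner product with $e_j^t$ is at most $C\eta_t^2$. Expanding the square and applying Lemma 3 gives
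$$|e_j^{t+1}|^2\le|e_j^t|^2-2\eta_t\big\langle e_j^t,\nabla\mathcal L(\omega_j^t)-\nabla\mathcal L(\omega^*(T_t))\big\rangle+2\eta_t|e_j^t|F_t+\xi_j^t,\tag{A6}$$
where
$$F_t=C_1(\rho_t+\lambda+D_t^2),\qquad\xi_j^t=2\eta_t\langle e_j^t,\Xi_j^t\rangle+C\eta_t^2|x_t|^2,$$
and we take $C_1\ge1$. On the noise event, the sum of $\xi_j^t$ over any interval of such indices is at most $\epsilon^2$.

**Growth.** Set $\tau_0=1/(24C_1)$. Suppose $T_t\le2\tau_0$ and $D_i\le c_1a(T_i)$ for $t_1\le i<t$. Put $M=\max_{t_1\le i\le t}D_i$. The inner product in (A6) is nonnegative by Lemma 2(b), and $F_i\le C_1(3M+\lambda)$. Summing gives
$$M^2\le D_{t_1}^2+\epsilon^2+2C_1T_tM(3M+\lambda).$$
Since $6C_1T_t\le1/2$, it follows that $M\le2(D_{t_1}+\epsilon)+4C_1\lambda T_t$. By (A5), this is at most $C(\epsilon+\lambda T_t)$. For small $\lambda$, it is also at most $c_1\kappa T_t\le c_1a(T_t)$. The induction closes. ∎

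### A.6 Proof of Theorem 1

Put $\Gamma=\epsilon+\lambda$, and let $t_2$ be the first index with $T_{t_2}\ge\tau_0$. If there is none, Lemma 4 already covers every iterate. Otherwise it gives $D_{t_2}\le C\Gamma$.

We prove by induction that $D_t\le\sqrt\Gamma$ for all $t\ge t_2$. For small $c_0$, this bound implies $D_t\le\min(\kappa_0,c_1a(T_t))$. Assume it holds for $t_2\le i<t$.

For neurons $j,l$ of equal sign, Lemma 2(a) gives
$$|\omega_j^{i+1}-\omega_l^{i+1}|^2\le|\omega_j^i-\omega_l^i|^2+2\eta_iv_j\langle\omega_j^i-\omega_l^i,\Xi_j^i-\Xi_l^i\rangle+\eta_i^2|x_i|^2 .$$
On the noise event, summing yields $\rho_i^2\le\rho_{t_2}^2+\epsilon^2$. Hence $F_i\le F:=C\Gamma$ for $t_2\le i<t$, with $C$ independent of $t$.

Put $H=D_{t_2}+F/\kappa_0$. By strong convexity, the drift terms in (A6) total at most
$$2\eta_i|e_j^i|\,(F-\kappa_0|e_j^i|),$$
which is nonpositive when $|e_j^i|>H$. Let $i$ be the last index in $[t_2,t]$ with $|e_j^i|\le H$. Summing (A6) from $i$ gives
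$$|e_j^t|^2\le H^2+2\eta_iHF+\epsilon^2 .$$
Thus $D_t\le H+F+\epsilon\le C\Gamma\le\sqrt\Gamma$, which closes the induction. Together with Lemma 4, we obtain
$$D_t\le C\big(\epsilon+\lambda\min(T_t,1)\big)\qquad(t\ge t_1).\tag{A7}$$
Since $(\omega^*)^\perp=0$, part (i) follows. For $t<t_1$ it follows directly from Lemma 4.

Part (ii) is trivial for $t<t_1$, because then $\Delta_t\ge1/K$. For later $t$, the prediction on a clean input differs from $\operatorname{sign}(s)$ only if $a|s|/2\le Y(x)$. On a triggered input it differs only if $a|s|/2\le Y(x)+\mu D_t$.

Given $y$, put $Z=s-y\mu_s$. Then $Y\le(1+|Z|)W(g)$, with $\mathbb EW\le C(D_t+\beta a)$. By (A2), the two probabilities are at most $C(D_t/a+\beta)$ and $C(\mu D_t/a+\beta)$. Lemma 1 and (A7) finish the proof. ∎

### A.7 Proof of Proposition 1

Let $\bar\tau=c_3/\gamma$, where $c_3\le\tau_0$ is a small constant chosen below. The constants $C$ and $\pi_0$ in this proof do not depend on $c_3$.

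The hypotheses give $\mu\epsilon\le\bar\tau$ and $\mu\lambda\le2\gamma$. Since $\mu\ge\gamma/c_0$ is large, they also give $T_{t_1}\le\bar\tau/2$. For $t\ge t_1$ with $T_t\le2\bar\tau$, Lemma 4 yields
$$\mu D_t\le Cc_3,\qquad|\omega_j^t|\le C\bar\tau .$$

Define the signed trigger response $S_j^t=v_j\mu\,(\omega_j^t)^\perp\cdot u$. On $\mathcal B$, the function $\mathcal L$ is convex and is even in the $u$-coordinate. By (A1), its derivative in that coordinate equals the coordinate times a number in $[0,C/T_t]$. Applying Lemma 3 to the clean samples gives
$$\mathbb E[S_j^{t+1}-S_j^t\mid\text{past}]=\eta_t\big(-m_j^tS_j^t+\gamma\pi_j^t+O(1)\big),\qquad0\le m_j^t\le C/T_t .$$
Here $\pi_j^t$ is the probability that a poisoned input has $f_t<1$ and $A_j^t=1$.

The martingale part of $S_j^t$ is at most $\mu\epsilon^2$ in absolute value. Subtracting it changes the drift by at most $C\mu\epsilon^2/T_t\le C$. Also $\eta_tm_j^t\le C\epsilon\le1/2$ and $|S_j^{t_1}|\le C\bar\tau$. Solving the linear recursion gives
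$$S_j^t\ge-C\bar\tau+\gamma\sum_{t_1\le i<t}\eta_i\pi_j^i\prod_{i<i'<t}(1-\eta_{i'}m_j^{i'}).\tag{A8}$$
In particular, $S_j^t\ge-C\bar\tau$ for every neuron.

Now let $v_j=1$ and $\bar\tau/2\le T_i\le2\bar\tau$. Given $y$, the poisoned preactivation is Gaussian, with mean at least $-C\bar\tau$ and standard deviation at least $\kappa\bar\tau/4$. The gate is therefore open with probability at least a constant $\pi_0>0$. On poisoned inputs, $\mathbb E|f_i|\le C\bar\tau+\mu D_i\le Cc_3$. Choose $c_3$ so that this is at most $\pi_0/2$. Then $\pi_j^i\ge\pi_0/2$.

Let $t$ be the first index with $T_t\ge\bar\tau$. For the indices $i$ just considered, the products in (A8) are bounded below by a positive constant. So every positive neuron has $S_j^t\ge(c\gamma-C)\bar\tau$. At least a quarter of the neurons are positive. For a clean input $x=(s,1,g)$, it follows that
$$f_t(s,1,g+\mu u)\ge(c\gamma-C)\bar\tau-\frac1k\sum_j|\omega_j^t\cdot x| .$$
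Given $y=-1$, the last term has mean at most $C\bar\tau$. Markov's inequality gives $\mathrm{ASR}\ge1-C/\gamma$.

The clean-error argument of A.6 uses only the bound on $D_t$. It gives excess error at most $C(\epsilon/\bar\tau+\lambda)\le C\gamma/\mu$. ∎

### A.8 Proof of Theorem 2

In this proof, constants may depend on $\mu_s,\mu,\alpha,\delta$. Let $R$ and $L$ be the classification and hinge risks under the poisoned distribution, with Bayes values $R^*$ and $L^*=2R^*$. We use Zhang's inequality [14]: every measurable $f$ satisfies $R(f)-R^*\le L(f)-L^*$.

**A comparator.** The Bayes classifier depends only on $s$ and $z=g\cdot u$, whose joint law is a Gaussian mixture independent of $d$. Polynomials are dense in $L^1$ of this law. Choose a polynomial $P(s,z)$ with $L(P)\le L^*+\alpha\delta/8$, and set $N=\deg P+1$.

For $\bar w\sim\mathcal N(0,I_{d+1})$, Gaussian translation gives
$$\mathbb E\big[e^{\omega\cdot\bar w-|\omega|^2/2}\mathbb 1\{\bar w\cdot x>0\}\big]=\Phi(\omega\cdot x/|x|).$$
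Differentiating at $\omega=0$ gives, for the Hermite polynomials and $m=i+l$,
$$\mathbb E\big[\mathrm{He}_i(\bar w_s)\mathrm{He}_l(\bar w_u)\mathbb 1\{\bar w\cdot x>0\}\big]=\Phi^{(m)}(0)\,s^iz^l/|x|^m .$$
The coefficient is nonzero when $m$ is zero or odd. Every monomial is a monomial of such a degree times one of the input coordinates $1,s,z$. Also $(\sqrt d/|x|)^m\to1$ in $L^2$ as $d\to\infty$. Taking linear combinations, we obtain a vector-valued function $\phi$ with $\mathbb E|\phi(\bar w)|^2\le Cd^{N-1}$ such that
$$\bar F(x):=\mathbb E\big[\mathbb 1\{\bar w\cdot x>0\}\,\phi(\bar w)\cdot x\big]\longrightarrow P\quad\text{in }L^1 .$$

**Regret.** Put $\phi_j=\phi(w_j^0/\sigma_w)$ and
$$\bar F_t(x)=\frac1k\sum_jA_j^t(x)\,(v_j\omega_j^0+\phi_j)\cdot x,\qquad V_t=\frac1k\sum_j|\omega_j^t-\omega_j^0-v_j\phi_j|^2 .$$
For both algorithms,
$$V_{t+1}\le V_t+2\eta r_t\big(f_t(x_t)-\bar F_t(x_t)\big)+\eta^2|x_t|^2 .$$
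Convexity of the hinge loss gives $r_t(f_t-\bar F_t)\le(1-\hat y_t\bar F_t)_+-(1-\hat y_tf_t)_+$. Summing and taking expectations,
$$\mathbb EL(f_J)\le L(\bar F)+\max_{t<t_*}\mathbb E|\bar F_t(x_t)-\bar F(x_t)|+\frac{Cd^{N-1}}{\eta t_*}+C\eta d .$$
The last two terms tend to zero. With frozen gates, independence across neurons bounds the second term by $C\sigma_w\sqrt d+C\sqrt{d^N/k}$, which also tends to zero.

For ordinary SGD we must add the effect of gate flips. Each $\omega_j$ moves by at most $\Lambda=\eta\sum_{i<t_*}|x_i|$. This quantity is independent of the initialization, and $\|\Lambda\|_{L^4}\le Cd^{N+1/2}$. A flip at $x_t$ requires $|\omega_j^0\cdot x_t|\le\Lambda|x_t|$. Given the data, this has probability at most $\Lambda d/\sqrt k$, as in Lemma 4 of [1]. The extra error is therefore at most
$$\mathbb E\frac{\Lambda^2|x_t|d}{\sqrt k}+Cd^{(N-1)/2}\,\mathbb E\Big[|x_t|\Big(\frac{\Lambda d}{\sqrt k}\Big)^{1/2}\Big]\le\frac{Cd^{2N+5/2}}{\sqrt k}+\frac{Cd^{N+3/4}}{k^{1/4}}\longrightarrow0 .$$
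Hence $\mathbb ER(f_J)\le R^*+\alpha\delta/4$ for large $d$.

**Attack success.** Put $\mu'=(1-\delta/4)\mu$, and consider the rule that predicts $+1$ exactly when $s>0$ or $z>\mu'$. It shows that
$$R^*\le(1-\alpha)\mathrm{Err}_*+\Phi(-\mu')+\alpha\Phi(-\delta\mu/4).$$
Since $\Phi(-\mu')\le\alpha e^{-\delta\mu^2/4}$, the last two terms total at most $\alpha\delta/4$ for large $\mu$. Every $f$ satisfies $R(f)\ge(1-\alpha)\mathrm{Err}(f)+\frac\alpha2(1-\mathrm{ASR}(f))$. Therefore
$$(1-\alpha)\big(\mathbb E\,\mathrm{Err}(f_J)-\mathrm{Err}_*\big)+\tfrac\alpha2\big(1-\mathbb E\,\mathrm{ASR}(f_J)\big)\le\alpha\delta/2 .$$
Both terms on the left are nonnegative, and both conclusions follow. ∎

### A.9 Proof of Corollary 1

Take $N$ from Theorem 2, and set
$$k=d^{4N+6},\qquad\epsilon=1/d,\qquad\eta=d^{-N-6},\qquad t_*=d^{2N+6}.$$
Use $\eta_t=\eta$ for $t<t_*$, and $\eta_t=\eta/(t-t_*+1)$ afterwards. Then $\sum_t\eta_t=\infty$ and $\Sigma\le2d^{-6}$. By Hoeffding's inequality, $\beta\le k^{-1/4}$ with probability tending to one. So Assumption 1 holds for large $d$.

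When $T_t\ge d^{-1/2}$, we have $\mu\Delta_t\le\alpha\mu^2+o(1)$, and Theorem 1 gives the first claim. Since $\sigma_w=\epsilon/\sqrt{kd}\le1/d$, Theorem 2 gives the second. ∎
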